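# Reading several confidence intervals at once: only the overlaps count

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plot of $K$ confidence intervals invites $K(K-1)/2$ visual comparisons, and the usual protection is to draw each interval at level $\alpha/K$. We show that, for independent samples of bounded random variables, the right divisor is $K-\nu$, where $\nu$ is the largest number of pairwise disjoint intervals in the plot itself. If the plot is redrawn until this divisor stabilizes, all the orderings it displays are correct except with probability $\alpha/(1-\alpha/2)$. This holds at all sample sizes, and the levels are optimal up to a factor $1+O(\alpha)$. We also bound the error of a plot drawn without correction, and show that a gap below the top $k$ intervals can be trusted whatever the value of $K$. The results cover Gaffke, Clopper–Pearson, Hoeffding and constant-weight betting intervals.

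**Keywords:** confidence intervals, tests of overlap, multiple comparisons, directional errors, e-values

## 1 Introduction

When several algorithms are evaluated, their mean performances are often reported as a plot of confidence intervals. The reader concludes that one algorithm beats another whenever their intervals are disjoint. Mathieu (2025) studies this test of overlap for bounded distributions, with intervals built by betting. His guarantees concern one pair of samples, and he notes that they do not control the error made when all pairs are compared. We ask what the multiplicity correction for a whole plot should be.

The standard answer is to draw the $K$ intervals at level $\alpha/K$, so that they all cover their means with probability $1-\alpha$. But an interval can miss its mean without creating a false ordering. An isolated interval seems harmless and should perhaps not be counted. The difficulty is that the interval may be isolated precisely because it is wrong.

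Let $\nu$ be the largest number of pairwise disjoint intervals in a plot, and call $d=K-\nu$ its **overlap number**. **Our main result** is that the observed overlap number can replace $K$ in the correction, with **finite-sample and nonparametric** control of both false rejections and reversed orderings. The samples must be independent and of fixed sizes, but their sizes and laws may all differ. Table 1 summarizes the bounds.

| What is read on the plot | Level of each interval | Guarantee |
|---|---|---|
| All comparisons, after redrawing (Theorem 4) | $\alpha/\max(d,1)$ | $\mathbb P(\text{error})\le \frac{\alpha}{1-\alpha/2}$ |
| All comparisons, without redrawing (Theorem 6) | $\alpha$ | $\mathbb E\left[\frac{\mathbb 1\{\text{error}\}}{1+d}\right]\le\frac{\alpha}{(1-\alpha)^2}$ |
| The gap below the top $k$ intervals (Theorem 7) | $\alpha$ | $\mathbb P(\text{error})\le \frac{\alpha}{1-\alpha/2}$ |

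*Table 1: Error bounds for a plot of $K$ intervals. None of them depends on $K$.*

Coverage alone is not enough for our main result. The proofs combine a conditional coverage inequality for bounded means (Lemma 2) with a leave-one-out count of overlaps.

**Related works on comparing several means.** Intervals designed for visual comparison of Gaussian means go back to Gabriel (1978) and Goldstein and Healy (1995). Klein et al. (2020) rank populations using simultaneous intervals. Mogstad et al. (2024) and Neuhof and Benjamini (2026) apply familywise corrections to the $K(K-1)$ one-sided hypotheses. This allows dependent samples, but at least half of these hypotheses are true, so the correction remains when the means are far apart. Zrnic and Fithian (2024) localize a correction by spending part of the error budget on a screening step.

Our procedure steps down like that of Holm (1979), and counting the ties that remain possible is in the spirit of Shaffer (1986). Directional errors of stepwise tests are notoriously hard to control. Shaffer (1980), Finner (1999) and Guo and Romano (2015) control them for independent statistics and for certain dependence structures. We know of no earlier distribution-free test of all pairs that controls directional errors and whose correction disappears as the plot separates.

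Gutmann and Maymin (1987), Hung and Fithian (2019) and Sood (2025) showed in parametric models that a winner, or a top group, can be verified without correction. Theorem 7 is a nonparametric counterpart.

**Related works on confidence intervals for bounded means.** The betting intervals of Mathieu (2025) come from Waudby-Smith and Ramdas (2024). We work with the interval of Gaffke (2005) and Learned-Miller and Thomas (2020), which lies inside every constant-weight betting interval. Vlassis and Thomas (2026) proved its validity, and Ming et al. (2026) proved its asymptotic efficiency. Lemma 2 strengthens the validity theorem for bounded variables, and its proof builds on the chain construction of Vlassis and Thomas.

Inequalities like Lemma 2 are familiar under monotone likelihood ratios (Guo and Romano, 2015; Zhao et al., 2019; Sood, 2024). An analogue for the randomized test of Orabona (2026), which builds on Zhu and Duchi (2026), can be deduced from his power formula. We need it for the non-randomized intervals that are usually plotted.

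## 2 Construction of the intervals and of the multiple test of overlap

We observe $K\ge2$ independent samples. Sample $k$ consists of a fixed number $n_k\ge1$ of independent random variables in $[0,1]$ with common mean $\mu_k$. An interval *at level $\alpha$* has nominal coverage $1-\alpha$, where $\alpha\in(0,1)$.

### 2.1 Gaffke intervals

Consider one sample $X_1,\dots,X_n$ with mean $\mu$, and an independent vector $(D_0,\dots,D_n)$ uniform on the simplex. For $a\in(0,1/2)$, define conditionally on the sample

$$L(a)=\text{the $a$-quantile of }\sum_{t=1}^nD_tX_t,\qquad U(a)=\text{the $(1-a)$-quantile of }D_0+\sum_{t=1}^nD_tX_t .$$

The Gaffke interval at level $\alpha$ is $C(\alpha;X)=[L(\alpha/2),U(\alpha/2)]$. On binary data it is the Clopper–Pearson interval.

We always have $0\le L(a)<U(b)\le1$. The endpoints are continuous in $a$, with $L(a)\downarrow0$ and $U(a)\uparrow1$ as $a\downarrow0$. Replacing each $X_t$ by $1-X_t$ replaces $(L,U)$ by $(1-U,1-L)$. We call this *reflection*.

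**Remark (Notations).** For a finite list $y$ of real numbers, let $Z_y=\sum_t y_t\xi_t$, where the $\xi_t$ are independent standard exponential variables. Let $G(y)=\mathbb P(Z_y\le0)$, which is non-increasing in each entry. We write $(y,s)$ for the list $y$ with $s$ appended.

Normalized exponential variables are uniform on the simplex. Hence, for $v\in(0,1)$ and $y=(X_t-v)_{t\le n}$,

$$L(a)\ge v\iff G(y,-v)\le a,\qquad\quad U(b)>v\iff G(y,1-v)<1-b. \tag{1}$$

### 2.2 Multiple test of overlap

A *plot* is a family of intervals $I_k=[L_k,U_k]$, one for each sample. It declares $\mu_i>\mu_j$ whenever $L_i>U_j$. The pair $(i,j)$ is a *false comparison* if $L_i>U_j$ although $\mu_i\le\mu_j$. This includes type I errors ($\mu_i=\mu_j$) and type III errors ($\mu_i<\mu_j$).

The overlap number $d=K-\nu$ is the smallest number of intervals that must be erased to leave the others disjoint. To compute $\nu$, keep the interval with the lowest upper endpoint, erase those that meet it, and repeat.

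> **Algorithm 1: Multiple test of overlap**
> 1. Set $m=K-1$.
> 2. Draw all the intervals at level $\alpha/m$ and compute the overlap number $d$.
> 3. If $\max(d,1)<m$, set $m=\max(d,1)$ and return to step 2.
> 4. Otherwise, output the plot and $\widehat m=m$.

**Remark (Meaning of the final intervals).** Since $\widehat m\ge1$, each final interval covers its mean with probability at least $1-\alpha$. The intervals need not cover simultaneously. Our simultaneous guarantee concerns the comparisons.

## 3 Length of the intervals and conditional coverage

### 3.1 Comparison with betting intervals

The following comparison is essentially due to Gaffke (2005). It lets us treat several families of intervals at once.

**Lemma 1 (Inclusions).** *For every $w\in[0,1]$, the interval $C(\alpha;X)$ is contained in the betting interval*

$$\Big\{z:\ \tfrac12\max\Big(\prod_{t}\big(1+w(X_t-z)\big),\ \prod_t\big(1-w(X_t-z)\big)\Big)\le1/\alpha\Big\}.$$

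*It is also contained in Hoeffding's interval $\overline X\pm\sqrt{\log(2/\alpha)/(2n)}$.*

The proof is recalled in Section B.1. The lemma applies to the fixed-time intervals of Mathieu (2025), even if their tuning constant is chosen after seeing the data.

### 3.2 Probability of missing a point, given that it is reached

**Lemma 2 (Conditional coverage).** *Let $a,b\in(0,1/2)$. For every $v>0$ with $v\ge\mu$,*

$$\mathbb P\big(L(a)\ge v\big)\le\frac{a}{1-b}\,\mathbb P\big(U(b)>v\big).$$

The proof is in Section B.3. The lemma says that an interval which reaches a point above the mean is unlikely to lie entirely beyond it, however far that point is.

Take $a=b=\alpha/2$, write $C(\alpha;X)=[L,U]$, and set $\kappa=\frac{\alpha}{2(1-\alpha)}$. Split $\{U>v\}$ according to whether $L>v$, then use reflection. This gives

$$\begin{aligned}\mathbb P(L>v)&\le\kappa\,\mathbb P(L\le v<U)&&\text{for } v\ge\mu,\\ \mathbb P(U<v)&\le\kappa\,\mathbb P(L<v\le U)&&\text{for } v\le\mu.\end{aligned}\tag{2}$$

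The cases $v=\mu\in\{0,1\}$ are trivial because the sample is then constant.

**Remark (Coverage is not enough).** Algorithm 1 can fail for other independent, nested and valid intervals. Take many distant pairs of means $(c_r-\varepsilon,c_r)$ and independent uniform variables $V_r$. In pair $r$, let the second interval be $\{c_r\}$. At level $\gamma\le\alpha$, let the first interval be

- $\{c_r-\varepsilon\}$ if $V_r>\alpha$;
- $[c_r-\varepsilon,c_r+\varepsilon]$ if $\gamma<V_r\le\alpha$;
- $\{c_r+\varepsilon\}$ if $V_r\le\gamma$.

Suppose exactly $N\ge1$ of the $V_r$ are at most $\alpha$. Then $\widehat m\le N$, so the conditional probability of a false comparison is at least $1-(1-1/N)^N>1-1/e$.

### 3.3 Counting overlaps

The overlap number enters our proofs through the following observation.

**Lemma 3.** *Let $\mathcal A$ be a set of indices. Suppose that each $I_i$ with $i\in\mathcal A$ contains the upper endpoint of some $I_j$ with $j\notin\mathcal A$. Then $|\mathcal A|\le d$. The same holds with lower endpoints.*

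*Proof.* Every interval contains one of the points $U_j$, $j\notin\mathcal A$. Disjoint intervals contain different points, so $\nu\le K-|\mathcal A|$. ∎

## 4 Bounds on the error probabilities of a plot

In Theorems 4, 6 and 7, the plotted intervals may be the Gaffke intervals or any closed intervals that contain them at the same level.

### 4.1 Type I and type III errors for all pairs

**Theorem 4 (Familywise error).** *For all $K$, all sample sizes and all laws on $[0,1]$,*

$$\mathbb P(\text{the output of Algorithm 1 contains a false comparison})\le\frac{\alpha}{1-\alpha/2}.$$

The proof is in Section A.1. To obtain an error of at most $\delta$, run the algorithm with $\alpha=\delta/(1+\delta/2)$. The next result shows that little room is left at any step.

**Proposition 5 (Optimality of the levels).** *Run Algorithm 1 with Gaffke intervals, replacing the levels $\alpha/m$ by any levels $\gamma_1\ge\dots\ge\gamma_{K-1}$ in $(0,1)$. Suppose that the probability of a false comparison is at most $\delta$ for all laws and sample sizes. Then, for every $m$,*

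$$\gamma_m\le1-(1-\delta)^{1/m}\le\frac{-\log(1-\delta)}{m}.$$

The proof is in Section A.2. For $\delta=0.05$, Theorem 4 allows $\gamma_m=0.0487/m$, and no such rule can exceed $0.0513/m$.

### 4.2 Errors of a plot drawn without correction

The reader of a published plot cannot redraw it, but can still count its overlaps.

**Theorem 6 (Error of an uncorrected plot).** *Draw all the intervals at a fixed level $\alpha$. Let $d$ be the overlap number and $F$ the event that there is a false comparison. Then*

$$\mathbb E\left[\frac{\mathbb 1_F}{1+d}\right]\le\frac{\alpha}{(1-\alpha)^2}.$$

*In particular, $\mathbb P(F\text{ and }d<s)\le s\alpha/(1-\alpha)^2$ for every integer $s\ge1$.*

The proof is in Section A.3. Thus $(1+d)\alpha/(1-\alpha)^2$ is a valid data-dependent error level, in the sense used for e-values by Grünwald (2024).

For one important reading of the plot, the overlaps need not even be counted. A plot has a *$k$-gap of length $g$* if a set $S$ of $k$ samples satisfies $g=\min_{i\in S}L_i-\max_{j\notin S}U_j>0$.

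**Theorem 7 (A gap needs no correction).** *Fix $k\in\{1,\dots,K-1\}$ and draw all the intervals at level $\alpha$. With probability at least $1-\alpha/(1-\alpha/2)$, either there is no $k$-gap or*

$$\min_{i\in S}\mu_i-\max_{j\notin S}\mu_j\ge g.$$

The proof is in Section A.4. For $k=1$, an interval lying above all the others identifies the best mean, and the visible gap is a lower bound on its lead.

**Remark (Adaptive sampling).** Theorem 7 does not extend to confidence sequences under adaptive sampling. Suppose that, under some law with mean $\mu$, the sequence shrinks to $\mu$ almost surely and lies strictly above $\mu$ at some time $n_0$ with probability $p>0$. Give all $K$ samples this law and collect $n_0$ observations from each. If an interval lies above $\mu$, freeze it and sample the others until they fall below it. This produces a false $1$-gap with probability at least $1-(1-p)^K$.

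### 4.3 Type II error

**Proposition 8.** *Let $n=\min_kn_k$ and $h_m=\sqrt{\log(2m/\alpha)/(2n)}$. Suppose that, after deleting $m_0\ge1$ samples, the remaining means are pairwise more than $4h_K$ apart. Let $i,j$ be any two of the $K$ samples such that*

$$\mu_i-\mu_j>2h_{m_0}+\sqrt{\log(1/\beta)/n}.$$

*Then Algorithm 1 with Gaffke intervals declares $\mu_i>\mu_j$ with probability at least $1-\alpha-\beta$.*

*Proof.* By Hoeffding's inequality, all the empirical means are within $h_K$ of the true ones with probability at least $1-\alpha$. By Lemma 1, the first plot then has $d\le m_0$. Hence $\widehat m\le m_0$, and each final interval lies within $h_{m_0}$ of its empirical mean. By Hoeffding's inequality again, the empirical mean of sample $i$ exceeds that of sample $j$ by more than $2h_{m_0}$ with probability at least $1-\beta$. ∎

## 5 Examples

**A large leaderboard.** For i.i.d. data with variance $\sigma^2>0$, the Gaffke interval is asymptotically as wide as the Gaussian one (Ming et al., 2026). Take $K=100$ and a familywise error of $0.05$. In units of $\sigma/\sqrt n$, the Bonferroni half-width is $3.48$. Algorithm 1 gives $2.58$ if it ends at $\widehat m=5$, and $1.97$ if it ends at $\widehat m=1$. Bonferroni intervals need about $1.8$ and $3.1$ times as much data to reach these widths.

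**Gaussian samples.** The proofs of Theorems 4, 6 and 7 use only the following properties:

- the samples are independent;
- the intervals have positive length, are nested and continuous in the level, and all overlap when the level is small enough;
- Lemma 2 and its reflection hold.

These properties hold for $z$-intervals and Student intervals on Gaussian samples, because the normal and noncentral $t$ families have monotone likelihood ratios. The three theorems therefore hold for such samples, with unequal sizes and unknown, unequal variances.

For instance, take six estimates $0,\ 4.9,\ 11,\ 15.6,\ 22,\ 26.2$ with known unit standard errors, and $\alpha=0.05$. The Bonferroni intervals have length $5.28$ and leave three pairs undecided. Algorithm 1 visits $m=5,3,2,1$, with lengths $5.15$, $4.79$, $4.48$ and $3.92$. Each redrawing separates one more pair, and the last plot gives the complete ranking.

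## 6 Conclusion

For independent samples of fixed sizes, the multiplicity of a plot is its overlap number. It can be read off the plot, and using it costs only a factor $1/(1-\alpha/2)$ in the error bound.

We do not know whether this factor can be removed. Our proofs do not cover paired samples, such as algorithms evaluated on one random test set. Finally, the worst case in Proposition 5 involves intervals of very different widths. When the widths are similar, tests of overlap remain conservative compared with tests on differences.

## Appendix A. Proofs of the main results

We use the conventions $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

### A.1 Proof of Theorem 4

Let $a=\alpha/2$. For real $m\ge1$, let $\Pi_m$ be the plot of the Gaffke intervals $[L_i^m,U_i^m]$ at level $\alpha/m$. Its overlap number $d(m)$ is non-decreasing in $m$. Put

$$u_i(m)=\min\{U_j^m:\ j\ne i,\ \mu_j\ge\mu_i\}.$$

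**Step 1: the level at which the first error appears.** Narrowing intervals cannot increase the overlap number. So whenever the algorithm moves from $m'$ to $m''$, we have $d(m)\le d(m')\le m''\le m$ for all $m\in[m'',m']$. As $d\le K-1$ always, it follows that $d(m)\le m$ for every real $m\ge\widehat m$.

Suppose that the output contains a false comparison. Then so does $\Pi_{\widehat m}$. The function

$$m\mapsto\max\{L_i^m-U_j^m:\ i\ne j,\ \mu_i\le\mu_j\}$$

is continuous, positive at $\widehat m$, and negative for large $m$. It therefore vanishes at some $m^*>\widehat m$.

The plot $\Pi_{m^*}$ has no false comparison, and $L_i^{m^*}=U_j^{m^*}$ for some $i\ne j$ with $\mu_i\le\mu_j$. This common value is at least $\mu_i$ or at most $\mu_j$. In the first case the following event occurs:

$$\mathcal E:\quad\text{for some } i \text{ and } m^*\ge1,\quad \Pi_{m^*}\text{ has no false comparison},\quad d(m^*)\le m^*,\quad L_i^{m^*}\ge\max\big(\mu_i,u_i(m^*)\big).$$

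In the second case $\mathcal E$ occurs for the reflected data. It suffices to bound the probability of $\mathcal E$ by $a/(1-a)$.

**Step 2: exposed samples.** Say that $i$ is *exposed at $m$* if $U_i^1>u_i(m)$. The left-hand side is always taken from the narrowest plot $\Pi_1$. Let $N(m)$ be the number of samples exposed at $m$. Let $N_{-i}(m)$ be the same number computed after deleting sample $i$ from the problem. Both are non-increasing and right-continuous in $m$. We need two facts.

*(a) If $i$ is exposed at $m$, then $N(m)=1+N_{-i}(m)$.*

Choose $j\ne i$ with $\mu_j\ge\mu_i$ and $U_j^m<U_i^1$. Deleting $i$ exposes no new sample. Suppose that $k$ is exposed because of $i$, meaning that $\mu_i\ge\mu_k$ and $U_k^1>U_i^m$. Then $\mu_j\ge\mu_k$ and

$$U_k^m\ge U_k^1>U_i^m\ge U_i^1>U_j^m .$$

So $j\ne k$, and $k$ remains exposed after $i$ is deleted.

*(b) If $\Pi_m$ has no false comparison, then $N(m)\le d(m)$.*

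For any $i$, let $j$ minimize $U_j^m$ among all the indices with $\mu_j\ge\mu_i$, including $i$. Then $u_j(m)\ge U_j^m\ge U_j^1$, so $j$ is not exposed. Since there is no false comparison, $L_i^m\le U_j^m\le U_i^m$. Now apply Lemma 3 to the set of exposed samples.

**Step 3: leaving one sample out.** Define

$$m_i=\min\{m\ge1:\ 1+N_{-i}(m)\le m\},\qquad v_i=\max\big(\mu_i,u_i(m_i)\big).$$

The minimum is attained by right-continuity. Neither $m_i$ nor $v_i$ depends on the observations of sample $i$, and $v_i>0$.

On $\mathcal E$, the sample $i$ is exposed at $m^*$, because $U_i^1>L_i^{m^*}\ge u_i(m^*)$. By (a) and (b),

$$1+N_{-i}(m^*)=N(m^*)\le d(m^*)\le m^*.$$

Hence $m_i\le m^*$, and by monotonicity $L_i^{m_i}\ge v_i$.

Let $\mathcal A$ be the set of samples $i$ that are exposed at $m_i$. Apply Lemma 2 to each sample, conditionally on the others, with tail levels $a/m_i$ and $a$. This gives

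$$\mathbb P(\mathcal E)\le\sum_i\mathbb P\big(L_i^{m_i}\ge v_i\big)\le\frac{a}{1-a}\,\mathbb E\sum_i\frac{\mathbb 1\{U_i^1>v_i\}}{m_i}\le\frac{a}{1-a}\,\mathbb E\sum_{i\in\mathcal A}\frac1{m_i}.$$

**Step 4: the last sum is at most one.** If $\mathcal A$ is not empty, choose $k\in\mathcal A$ with the smallest $m_k$. A sample exposed at $m$ is exposed at all smaller values, so every member of $\mathcal A$ is exposed at $m_k$. By (a), for every $i\in\mathcal A$,

$$|\mathcal A|\le N(m_k)=1+N_{-k}(m_k)\le m_k\le m_i .$$

Thus $\sum_{i\in\mathcal A}1/m_i\le1$, which concludes the proof. ∎

### A.2 Proof of Proposition 5

Fix $m$ and let all the samples have size $n\to\infty$. Take $m$ Bernoulli$(1/2)$ samples and one sample constant at $1/2$. Let the other $K-m-1$ samples be constant at distinct values different from $1/2$.

With probability tending to one, the first plot has $\nu\ge K-m$. Then $\widehat m\le m$, and the final level is at least $\gamma_m$.

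At level $\gamma$, a sample constant at $c$ has the interval $[c(\gamma/2)^{1/n},\,1-(1-c)(\gamma/2)^{1/n}]$, which is $c+O(1/n)$. Each Bernoulli sample has the Clopper–Pearson interval, with endpoints $\overline X\pm\Phi^{-1}(1-\gamma/2)/(2\sqrt n)+o_{\mathbb P}(n^{-1/2})$.

By the central limit theorem, each Bernoulli interval at level $\gamma_m$ is disjoint from that of the sample constant at $1/2$ with probability tending to $\gamma_m$. These $m$ events are independent, and each gives a false comparison that persists at larger levels. Therefore $\delta\ge1-(1-\gamma_m)^m$. ∎

### A.3 Proof of Theorem 6

Enlarging the intervals cannot increase $\mathbb 1_F/(1+d)$, so we consider Gaffke intervals. Let $d_{-i}\in\{d-1,d\}$ be the overlap number after deleting sample $i$. Put $\omega=1/(1+d)$ and $\omega_i=1/(1+d_{-i})$. Then

$$\omega\le\omega_i\le\frac{1}{\max(d,1)}\le2\omega .$$

Call a false comparison $(i,j)$ *low* if $L_i\le\mu_j$. Let $F_1$ be the event that a low false comparison exists.

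**Case 1: $F_1$ occurs.** Let

$$t_j=\max\{L_i:\ i\ne j,\ \mu_i\le\mu_j,\ L_i\le\mu_j\}.$$

Then $F_1=\bigcup_j\{U_j<t_j\}$ and $t_j\le\mu_j$. Neither $t_j$ nor $\omega_j$ depends on sample $j$. By (2),

$$\mathbb E[\omega\mathbb 1_{F_1}]\le\kappa\,\mathbb E\sum_{j\in\mathcal B}\omega_j,\qquad\text{where }\mathcal B=\{j:L_j<t_j\le U_j\}.$$

Take $j\in\mathcal B$ and let $i$ attain $t_j$. Suppose that $i\in\mathcal B$. Then some $i'$ satisfies $\mu_{i'}\le\mu_i$ and $L_j<L_i<L_{i'}\le\mu_i$. In particular $i'\ne j$, and this contradicts the definition of $t_j$. So $i\notin\mathcal B$, and Lemma 3 gives $|\mathcal B|\le d$. Hence $\mathbb E[\omega\mathbb 1_{F_1}]\le\kappa$.

**Case 2: $F\setminus F_1$ occurs.** Let $u_i=\min\{U_j:j\ne i,\ \mu_j\ge\mu_i\}$ and $v_i=\max(\mu_i,u_i)$. Let $H_i$ be the event that there is no low false comparison among the samples other than $i$. On $F\setminus F_1$, some $i$ satisfies both $H_i$ and $L_i>v_i$. By (2),

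$$\mathbb E[\omega\mathbb 1_{F\setminus F_1}]\le\kappa\,\mathbb E\sum_i\omega_i\mathbb 1\{H_i,\ L_i\le v_i<U_i\}.$$

Two kinds of indices contribute to this sum.

- *Indices in $\mathcal A=\{i:L_i\le u_i<U_i\}$.* If $i\in\mathcal A$ and $j$ attains $u_i$, then $U_j$ is the smallest upper endpoint among all the samples with mean at least $\mu_i$. So $u_j\ge U_j$ and $j\notin\mathcal A$. By Lemma 3, these indices contribute at most $1$ in total.
- *Indices with $H_i$ and $u_i<L_i\le\mu_i$.* Such an index belongs to a low false comparison $(i,j)$, so $F_1$ occurs. If $i'$ were a second such index, $H_{i'}$ would force $j=i'$, so that $L_i>U_{i'}$. By symmetry $L_{i'}>U_i$, which is impossible. These indices contribute at most $2\omega\mathbb 1_{F_1}$.

Using Case 1, we get $\mathbb E[\omega\mathbb 1_{F\setminus F_1}]\le\kappa(1+2\kappa)$. In total, $\mathbb E[\omega\mathbb 1_F]\le2\kappa(1+\kappa)\le\alpha/(1-\alpha)^2$. ∎

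### A.4 Proof of Theorem 7

Narrowing the intervals preserves a gap and cannot shorten it, so we consider Gaffke intervals. Order the samples so that $\mu_1\ge\dots\ge\mu_K$. Let $S^*=\{1,\dots,k\}$ and $\Delta=\mu_k-\mu_{k+1}$. When there is a $k$-gap, write $\ell=\min_{i\in S}L_i$ and $u=\max_{j\notin S}U_j$.

If the conclusion fails, there is a $k$-gap with $S\ne S^*$, or with $S=S^*$ and $\ell-u>\Delta$. So one of the following events occurs:

$$F^+=\{S\ne S^*,\ \ell>\mu_{k+1}\}\cup\{S=S^*,\ \ell-u>\Delta,\ \ell>\mu_k\},$$

$$F^-=\{S\ne S^*,\ u<\mu_k\}\cup\{S=S^*,\ \ell-u>\Delta,\ u<\mu_{k+1}\}.$$

Reflection, with $k$ replaced by $K-k$, exchanges these two events. It suffices to bound $\mathbb P(F^+)$.

For each $i\ge k$, we define a threshold $v_i\ge\mu_i$ and an event $H_i$ that do not depend on sample $i$.

- For $i>k$, let $v_i$ be the maximum of $\mu_{k+1}$ and the $k$-th largest upper endpoint among the other samples. Let $H_i$ be the event that $k-1$ other samples have a lower endpoint strictly above $v_i$.
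- For $i=k$, let $v_k=\Delta+\max(\mu_{k+1},\max_{j>k}U_j)$. Let $H_k$ be the event that $L_{i'}>\max_{j>k}U_j$ for all $i'<k$.

Put $B_i=H_i\cap\{L_i>v_i\}$, $A_i=H_i\cap\{L_i\le v_i<U_i\}$ and $B=\bigcup_{i\ge k}B_i$. Then $F^+\subset B$: take $i\in S\setminus S^*$ if $S\neq S^*$, and $i=k$ otherwise. By (2), $\mathbb P(B_i)\le\kappa\,\mathbb P(A_i)$.

On each $A_i\cup B_i$, the $k$ largest upper endpoints are strictly larger than the others. If $i=k$, their indices form $S^*$. If $i>k$, their indices include $i$, and $v_i$ is the maximum of $\mu_{k+1}$ and the $(k+1)$-th largest upper endpoint, a value that does not depend on $i$. Among these $k$ intervals, none has its lower endpoint at or below this value on $B_i$, and only $I_i$ does on $A_i$.

The events $A_i$ are therefore pairwise disjoint, and disjoint from $B$. Hence $\mathbb P(B)\le\kappa(1-\mathbb P(B))$, and

$$\mathbb P(F^+)\le\frac{\kappa}{1+\kappa}=\frac{\alpha/2}{1-\alpha/2}.\qquad∎$$

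## Appendix B. Technical tools and proofs of the lemmas

### B.1 Proof of Lemma 1

Let $L(\alpha/2)<z<1$ and $y=(X_t-z)_{t\le n}$. By (1), for $0\le w<1/z$,

$$\frac\alpha2<G(y,-z)=\mathbb E\min\big(1,e^{-Z_y/z}\big)\le\mathbb E\,e^{-wZ_y}=\prod_t(1+wy_t)^{-1}.$$

So $\prod_t(1+wy_t)\le2/\alpha$ for all $w\in[0,1/z]$. Reflection and continuity in $z$ give the first inclusion.

If $z<\overline X$, take $w=(\overline X-z)/(z(1-z))$. By concavity of $x\mapsto\log(1+w(x-z))$ on $[0,1]$ and Pinsker's inequality,

$$\log(2/\alpha)\ge n\,\mathrm{kl}(\overline X,z)\ge2n(\overline X-z)^2,$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. Letting $z\downarrow L(\alpha/2)$ and reflecting gives the second inclusion. ∎

### B.2 Product laws are mixtures of chains

Vlassis and Thomas (2026) reduce Gaffke's conjecture to two-point variables. They then dominate the product law using laws on chains, inserting one variable at a time with the help of log-concavity. We follow this plan. Lemma 2 compares the probabilities of two increasing events, so a domination is not enough, and we prove an exact decomposition.

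Write $\rho(y)$ for the value at $0$ of the density of $Z_y$. This density is continuous when $y$ has at least two nonzero entries. It is positive everywhere when $y$ has entries of both signs.

Let $R$ be a list with a nonzero entry, and let $s,t$ be reals that are not both zero. Then

$$G(R,t)-G(R,s)=(s-t)\,\rho(R,s,t). \tag{3}$$

Indeed, the identity $\frac1{1-\mathrm i\theta t}-\frac1{1-\mathrm i\theta s}=\frac{-\mathrm i\theta(s-t)}{(1-\mathrm i\theta s)(1-\mathrm i\theta t)}$ between characteristic functions shows that the law of $Z_{(R,t)}$ minus that of $Z_{(R,s)}$ is $s-t$ times the derivative of the density of $Z_{(R,s,t)}$. Integrating up to $0$ gives (3).

Now consider $r\ge1$ independent centered variables, the $i$-th taking the two values $-l_i<0<u_i$. Define the lists

$$S_j=(u_1,\dots,u_j,-l_{j+1},\dots,-l_r)\quad(0\le j\le r),\qquad T_j=(S_j,-l_j)\quad(1\le j\le r).$$

Up to the order of its entries, $T_j$ is also $(S_{j-1},u_j)$. Let $q_j=G(T_j)$, with $q_0=1$ and $q_{r+1}=0$. This sequence is non-increasing, because $T_{j+1}$ is obtained from $T_j$ by replacing $-l_j$ by $u_{j+1}$.

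The *chain law* gives mass $q_j-q_{j+1}$ to the outcome $S_j$. Every ordering of the $r$ variables defines a chain law in the same way.

**Lemma 9.** *Let $f_j$ and $F_j$ be the density and the distribution function of $Z_{T_j}$. For $1\le j<r$, the ratios $f_{j+1}/f_j$ and $F_{j+1}/F_j$ are non-decreasing.*

*Proof.* The density $h$ of $Z_{S_j}$ is a convolution of log-concave densities, so it is log-concave. We have $f_j(x)=\mathbb E\,h(x+l_j\xi)$ and $f_{j+1}(x)=\mathbb E\,h(x-u_{j+1}\xi')$, with $\xi,\xi'$ independent standard exponential variables. For $x<x'$, log-concavity gives

$$h(x'+l_j\xi)\,h(x-u_{j+1}\xi')\le h(x+l_j\xi)\,h(x'-u_{j+1}\xi'),$$

since the two arguments on the right lie between those on the left and have the same sum. Taking expectations gives $f_j(x')f_{j+1}(x)\le f_j(x)f_{j+1}(x')$. Integrating over $x<x'$ gives $f_jF_{j+1}\le F_jf_{j+1}$, so $F_{j+1}/F_j$ has a non-negative derivative. ∎

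**Lemma 10.** *The joint law of the $r$ variables is a mixture of their chain laws.*

*Proof.* For $r=1$, $q_1=l_1/(l_1+u_1)$ is the probability of the value $u_1$, as required.

By induction, it suffices to treat the product of one chain law with one new centered variable. Let this variable take the values $-l<0<u$, and let $p=l/(l+u)$ be the probability of $u$.

*Inserting the new variable.* Placing it after position $J\in\{0,\dots,r\}$ gives the chain

$$(S_0,-l),\ \dots,\ (S_J,-l),\ (S_J,u),\ \dots,\ (S_r,u).$$

Under this chain law, the probability of being at or beyond a given state is

- $G(T_j,-l)$ for the state $(S_j,-l)$, when $1\le j\le J$;
- $G(S_J,u,-l)$ for the state $(S_J,u)$;
- $G(T_j,u)$ for the state $(S_j,u)$, when $j>J$.

*Choosing the position at random.* For $1\le j\le r$, define $\pi_j$ by

$$\pi_j\,G(T_j,-l)+(1-\pi_j)\,G(T_j,u)=q_j. \tag{4}$$

Since $q_j=G(T_j,0)$, identity (3) gives

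$$\pi_j=(1-p)\frac{\rho(T_j,u)}{\rho(T_j,u,-l)},\qquad 1-\pi_j=p\,\frac{\rho(T_j,-l)}{\rho(T_j,u,-l)}. \tag{5}$$

Thus $\pi_j\in(0,1)$, and

$$\frac{\pi_j}{1-\pi_j}=\frac{u\,\mathbb Ef_j(-u\xi)}{l\,\mathbb Ef_j(l\xi)}.$$

By Lemma 9, the ratio $f_{j+1}/f_j$ is at most its value at $0$ on the negative half-line, and at least that value on the positive half-line. So $\pi_j$ is non-increasing in $j$. Setting $\pi_0=1$ and $\pi_{r+1}=0$, we can choose $J$ at random with $\mathbb P(J\ge j)=\pi_j$.

*Checking the mixture.* By (4), the two outcomes $(S_j,-l)$ and $(S_j,u)$ have total mass $q_j-q_{j+1}$ under the mixture. It remains to show that $(S_j,u)$ has mass $p(q_j-q_{j+1})$.

Put $g_j=G(S_j,u,-l)$, and use the conventions $G(T_0,u)=G(T_{r+1},u)=0$. Adding the contributions of $J=j$ and $J<j$, the mass of $(S_j,u)$ is

$$(1-\pi_j)\big[G(T_j,u)-g_j\big]-(1-\pi_{j+1})\big[G(T_{j+1},u)-g_j\big].$$

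It is therefore enough to prove that, for $i\in\{j,j+1\}$,

$$(1-\pi_i)\big[G(T_i,u)-g_j\big]=p\big[q_i-G(S_j,-l)\big]. \tag{6}$$

If $1\le i\le r$, write $T_i=(S_j,t)$. By (3), the left bracket equals $-(t+l)\rho(T_i,u,-l)$ and the right bracket equals $-(t+l)\rho(T_i,-l)$. So (6) follows from (5).

If $i=0$, both sides vanish, because $\pi_0=1$ and $q_0=G(S_0,-l)=1$.

If $i=r+1$, then (6) reads $G(S_r,u,-l)=p\,G(S_r,-l)$. This holds because $G(y,-l)=\prod_t\frac{l}{l+y_t}$ for any list $y$ of positive numbers. ∎

### B.3 Proof of Lemma 2

The left-hand side is zero if $v\ge1$, so assume $0<v<1$. The variables $Y_t=X_t-v$ are independent, lie in $[-v,1-v]$, and have non-positive means. By (1), we must show that

$$\mathbb P\big(G(Y,-v)\le a\big)\le\frac a{1-b}\,\mathbb P\big(G(Y,1-v)<1-b\big). \tag{7}$$

This inequality is preserved under mixtures of the law of $Y$.

**Reduction to a chain.** Let $P$ be a law on $[-v,1-v]$ with non-positive mean, and let $M_+\le M_-$ be the means of its positive and negative parts. We claim that $P$ is a mixture of point masses on $[-v,0]$ and of centered laws $P_{l,u}$ on two points $-l<0<u$ of $[-v,1-v]$. This is clear if $M_+=0$. Otherwise,

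$$\iint_{l,u>0}\frac{l+u}{M_-}\,P_{l,u}\;P(\mathrm du)\,P(-\mathrm dl)=P|_{(0,\infty)}+\frac{M_+}{M_-}\,P|_{(-\infty,0)},$$

and what remains of $P$ is a non-negative measure on $[-v,0]$.

We may therefore assume that $Y$ consists of a deterministic list $R$ of non-positive numbers, possibly empty, and of $r$ centered two-point variables. If $r=0$, then $G(Y,-v)=1$ and (7) is trivial. If $r\geq1$, Lemma 10 lets us assume that the two-point variables follow a chain law.

**Proof on a chain.** We may assume that some state satisfies $G(S_j,R,-v)\le a$. Define

$$j_1=\min\{j:\ G(S_j,R,-v)\le a\},\qquad j_0=\min\{j:\ G(S_j,R,1-v)<1-b\}.$$

We have $j_1\ge1$ because $G(S_0,R,-v)=1$. We have $j_0\le j_1$ because $G$ is monotone and $a<1-b$. By monotonicity again, the two probabilities in (7) are $q_{j_1}$ and $q_{j_0}$.

Since $T_{j_1}=(S_{j_1},-l_{j_1})$ and $-l_{j_1}\ge-v$,

$$G(T_{j_1},R)\le G(S_{j_1},R,-v)\le a .$$

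If $j_0=0$, then $q_{j_0}=1$ and $q_{j_1}\le G(T_{j_1},R)\le a$, which proves (7).

Suppose now that $j_0\ge1$. Since $T_{j_0}=(S_{j_0-1},u_{j_0})$ and $u_{j_0}\le1-v$,

$$G(T_{j_0},R)\ge G(S_{j_0-1},R,1-v)\ge1-b .$$

By Lemma 9, $F_{j_1}(x)\ge(q_{j_1}/q_{j_0})F_{j_0}(x)$ for all $x\ge0$. As $-Z_R\ge0$, we obtain

$$a\ \ge\ G(T_{j_1},R)=\mathbb E\,F_{j_1}(-Z_R)\ \ge\ \frac{q_{j_1}}{q_{j_0}}\,\mathbb E\,F_{j_0}(-Z_R)=\frac{q_{j_1}}{q_{j_0}}\,G(T_{j_0},R)\ \ge\ \frac{q_{j_1}}{q_{j_0}}\,(1-b).$$

This is (7). ∎
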